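# Certifying American Option Prices: Exercise Policies Versus Price Functions

Claude

*Autonomous unpublished manuscript*

We determine how much simulation it takes to confirm the price of an American option to high accuracy. The option has $N$ exercise periods and payoffs in $[0,1]$, and the simulator advances one period at a time from any state already visited. A procedure is given either a price function or an exercise policy. It must return a confidence interval that is valid for every input and has width at most $\varepsilon$ when the input is exact. With a price function, the optimal worst-case cost is $\Theta(N/\varepsilon^2)$. With a policy it is $\Theta(N^2/\varepsilon^2)$ whenever $\varepsilon\le\exp(-C\log^2N)$. The quadratic lower bound, which is our main result, applies to every algorithm, even if the policy to be confirmed never exercises early. In this range of accuracy, it answers the question of Haugh and Kogan (2004) about the relative cost of computing their bound and that of Andersen and Broadie (2004). Some restriction on $\varepsilon$ is necessary, since we also confirm a policy at cost $O(N/\varepsilon^4)$.

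## 1. Introduction

A simulated price for a high-dimensional American option is hard to trust without bounds on both sides. Any exercise policy yields a lower bound, at the cost of pricing a European option. The upper bound must exclude all better policies, and it usually requires simulations within simulations.

The standard upper bounds come from the martingale duality of Rogers (2002) and Haugh and Kogan (2004), which has a precursor in Davis and Karatzas (1994). Haugh and Kogan build the martingale from an approximate price function. Their inner simulations last one period, so the cost is linear in the number $N$ of exercise periods. Andersen and Broadie (2004) need only an exercise policy, but their inner simulations continue until exercise, and the cost is quadratic in $N$. Haugh and Kogan noted that no complexity theory was available to compare the two approaches, and they left the comparison open.

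Later work has made dual bounds cheaper. Broadie and Cao (2008) omit inner simulations where exercise is evidently suboptimal. Belomestny et al. (2013) introduce multilevel sampling. Belomestny et al. (2009) avoid nesting in Brownian models by starting from an approximate hedge. Goldberg and Chen (2018) need no input at all, and their cost is polynomial in $N$ at each fixed accuracy. These results leave open whether a better algorithm could make a policy as useful as a price function.

The main contribution of this paper is to show that none can. At high accuracy, confirming a price from an optimal policy is more expensive by a factor of order $N$ than confirming it from the exact price function. We prove matching upper and lower bounds for both inputs, with no logarithmic gap. In particular, no policy-based method has worst-case cost $O(N^{2-\gamma}\varepsilon^{-2}\log^a(1/\varepsilon))$ for any $\gamma>0$ and any $a$.

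The difficulty is that the obvious hard examples are easy. To force an expensive check at every date, the payoff must be close to the continuation value at every date. But then tomorrow's payoff reveals tomorrow's value, and one-period simulations can replace the long ones. We construct options that are close to indifference at a constant fraction of dates, while their payoffs carry almost no usable information about the value. The construction stacks logarithmically many layers, each of which at least doubles the cost of reading the layer beneath it.

Earlier lower bounds address other questions. Glasserman and Yu (2004) treat a specific regression method. Wu and Rus (2026) determine how many recorded trajectories are needed to certify a stopping policy when the number of stages is fixed and paths cannot be restarted. We know of no earlier result that separates the two inputs.

Our proof borrows three ideas. Hiding a parameter by matching moments comes from nonparametric statistics (Lepski et al. 1999, Cai and Low 2011). Charging noisy queries by their precision, and composing lower bounds by simulation, follows Ben-David and Blais (2020). Our exact sampling step is a Bernoulli factory (Keane and O'Brien 1994, Nacu and Peres 2005).

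We set up the model in §2. The results are stated in §3, which also proves the quadratic lower bound. Procedures attaining the upper bounds appear in §4, and §5 discusses what remains open.

## 2. Problem Formulation

**State Process.** Under the risk-neutral measure, $X_0,\dots,X_N$ is a Markov chain on a standard Borel space, with $X_0$ fixed. We write $E_t$ for conditional expectation at date $t$.

**Option Payoff.** Exercise at date $t$ pays the discounted amount $h_t=h_t(X_t)\in[0,1]$.

**Option Price.** The price is $V_t=\sup_{t\le\tau\le N}E_t[h_\tau]$, where $\tau$ ranges over stopping times.

**Inputs.** A *price function* is a function $\widetilde V_t(x)$ with $h_t\le\widetilde V_t\le1$ and $\widetilde V_N=h_N$. It is *exact* if $\widetilde V=V$. A *policy* prescribes exercise or continuation at each date and state, with exercise at date $N$. It is *exact* if it is optimal from every date and state.

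**Simulation Cost.** A *transition* draws $X_{t+1}$ from a date and state that have already been reached. It reveals the new state, together with the payoff and the input there. A procedure starts with this information at $X_0$ and has no other access to the problem. We count transitions and treat other computation as free.

**Bounding Procedures.** A bounding procedure returns an interval $[\underline V,\overline V]$ with two properties.

- *Validity.* For every problem and every input, the interval contains $V_0$ with probability at least $0.9$.
- *Tightness.* If the input is exact, then $\overline V-\underline V\le\varepsilon$ with probability at least $0.9$.

Let $\mathcal C_{\rm price}(N,\varepsilon)$ and $\mathcal C_{\rm policy}(N,\varepsilon)$ be the smallest worst-case numbers of transitions used by such procedures. Our lower bounds continue to hold if tightness is also demanded for approximate inputs.

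Throughout, $N\ge2$ and $0<\varepsilon\le1/50$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

## 3. Theory

**Theorem 1 (Cost with a Price Function).**
$$cN\varepsilon^{-2}\le\mathcal C_{\rm price}(N,\varepsilon)\le CN\varepsilon^{-2}.$$

**Theorem 2 (Cost with an Exercise Policy).**
$$cN\varepsilon^{-2}\min\Big\{N,\ e^{c\sqrt{\log(1/\varepsilon)}}\Big\}\le\mathcal C_{\rm policy}(N,\varepsilon)\le CN\varepsilon^{-2}\min\{N,\ \varepsilon^{-2}\}.$$
*In particular, $\mathcal C_{\rm policy}(N,\varepsilon)=\Theta(N^2/\varepsilon^2)$ whenever $\varepsilon\le\exp(-C\log^2N)$.*

Taking $\varepsilon=\exp(-C\log^2N)$ excludes the cost $O(N^{2-\gamma}\varepsilon^{-2}\log^a(1/\varepsilon))$ mentioned in §1. The upper bounds are proved in §4, and the lower bound $cN\varepsilon^{-2}$ for both inputs is proved in Appendix A.3. The remaining lower bound has three steps.

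*Step 1.* Replace a number by a random disguise whose mean does not depend on it. The disguise usually equals the number and never exceeds it.

*Step 2.* Add a martingale to a disguised payoff process in a way that doubles the cost of measuring the original process.

*Step 3.* Repeat this operation, starting from a process that has at most one profitable exercise date.

### 3.1. Probes

A *probe* of a number $a$ with *precision* $t$ is a fresh draw from $\mathcal N(a,1/t)$. We consider adaptive algorithms that make finitely many probes almost surely. To *simulate* such an algorithm is to supply it with answers that have exactly the correct joint law. Successive probes of $a$ amount to observing $at+\omega_t$ at the cumulative precisions, where $\omega$ is a Brownian motion. We use four rules.

**(R1)** A probe can be split into two whose precisions add up to its own. A probe of $a/2$ with precision $t$ requires a probe of $a$ with precision $t/4$.

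**(R2)** For $0<\lambda<1$, a probe of $a+a'$ with precision $t$ is the sum of probes of $a$ and $a'$ with precisions $t/\lambda$ and $t/(1-\lambda)$.

**(R3)** Let $m=z+s\xi$ with $\xi$ standard normal. Probes of $m$ with cumulative precision $t$ can be simulated from probes of $z$ with cumulative precision $t/(1+s^2t)$. The case $t=\infty$ reveals $m$ at total precision $s^{-2}$. Indeed, in both experiments the running weighted means form a Gaussian process with mean $z$ and covariance $s^2+1/\max(t,t')$.

**(R4)** From one probe of $a$, of expected precision at most $C$, one can produce a random sign whose mean $\chi(a)$ equals $2a$ whenever $|a|\le c_0$. Here $0<c_0\le1/2$. This is proved in Appendix B.

### 3.2. Disguising a Number

Fix $q\in(0,1/2]$ and an integer power of two, $\overline R$. Put
$$L=\lceil C_1/q\rceil,\qquad \underline R=2^{1-L}\overline R,\qquad r=c_1q\underline R.$$
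The *disguise* $U$ of a number $a\in[-r,r]$ is drawn as follows. First choose $R$ uniformly from the $L$ powers of two in $[\underline R,\overline R]$. Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the quadratic Lagrange polynomials for the points $-R,-2R,-3R$. Then set
$$U=\begin{cases}a&\text{with probability }1-q,\\ -iR&\text{with probability }p_i(a)=\tfrac q3+(1-q)\big(\Lambda_i(0)-\Lambda_i(a)\big),\quad i=1,2,3.\end{cases}\tag{1}$$
Since $|p_i(a)-q/3|\le C|a|/R$, these probabilities are positive when $c_1$ is small. If $|a|>r$, we use the disguise of $0$.

Interpolation reproduces quadratics, so the first two moments of $U$ given $R$ do not depend on $a$. In particular, $EU=-b$ for a constant $b\in[0,\overline R]$. Both $|U|$ and $|U+b|$ are at most $3\overline R$, and $U\le a$ when $|a|\le r$.

**Lemma 1 (Cost of a Disguise).** *The constants $c_1,C_1$ can be chosen so that the following holds for $|a|\le r$ and $0\le t_1\le\overline R^{-2}$. An algorithm that probes $U$ with total precision $\tau$ can be simulated from probes of the unknown $a$, with expected total precision at most*
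$$1.1\,E[\tau;\ \tau>t_1]+C\overline R\sqrt{t_1}\,E\tau.\tag{2}$$

*Proof.* See Appendix A.1. □

Thus coarse measurements of $U$ reveal almost nothing about $a$, and fine ones reveal little more than direct measurements would.

### 3.3. One Layer

Consider a finite rooted tree of depth $n$, and write $v^-$ for the parent of $v$. Given numbers $A_v$ at the nonroot nodes, draw independent disguises $U_v$ of $A_v$ and independent standard normals $\xi_v$. A *layer* with parameters $s$ and $\gamma$ is defined by $Z_{\rm root}=0$ and
$$Z_v=Z_{v^-}+s\xi_v-\gamma(U_v+b),\qquad A'_v=Z_v+U_v.\tag{3}$$
Along each branch, $Z$ is a martingale.

When $\gamma=1/2$, put $m_v=Z_{v^-}+s\xi_v-b/2$. Then
$$A'_v=m_v+U_v/2,\qquad Z_v=m_v-U_v/2.\tag{4}$$
Each of these quantities shows $U_v$ at half its size, which is the source of the next lemma.

**Lemma 2 (Cost of a Layer).** *Suppose that $\gamma=1/2$, that $|A_v|\le r$ for all $v$, and that $s\ge C_2n^3\overline R$. An algorithm that probes the numbers $A'_v$ and $Z_v$ with total precision $T$ can be simulated from probes of the numbers $A_v$, with expected total precision at most $ET/2$.*

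*Proof.* See Appendix A.2. □

### 3.4. The Lower Bound for Exercise Policies

**Proposition 1 (Confirming That Early Exercise Is Worthless).** *If $1\le n\le N/2$ and $\log(1/\varepsilon)\ge C_3\log^2(2n)$, then $\mathcal C_{\rm policy}(N,\varepsilon)\ge cnN/\varepsilon^2$. This holds even on finite-state problems whose input policy is to hold until maturity. It also holds if the procedure knows the transition law and chooses the outcome of each transition.*

The last sentence covers importance sampling and low discrepancy sequences. The lower bound in Theorem 2 follows by taking the largest admissible $n$, or from Appendix A.3 if there is none.

*Proof.* We take $C_3$ large. Then $\varepsilon$ is as small as needed below, and $n\le\varepsilon^{-1/10}$.

**The layers.** Put
$$H=2n\log(1/\varepsilon),\qquad k=\lceil6\log_2H\rceil,\qquad q=\frac1{2k},\qquad K=\lceil\varepsilon^{-6}\rceil.$$
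Start with $r_k=c_0/2$. For $j=k,\dots,1$, let $s_j=r_j/H^2$, let $\overline R_j$ be the largest power of two not exceeding $s_j/H^4$, and let $r_{j-1}=c_1q2^{1-L}\overline R_j$. Since $L\le C\log H$, we have $H^{-C}r_j\le r_{j-1}\le r_j/2$. Therefore
$$r_0\ge\exp(-C\log^2H)\ge20\varepsilon.$$
Also $s_j\ge C_2n^3\overline R_j$.

We use the tree of depth $n$ with $K$ children at each nonleaf node. In *scenario* $0$, set $A^0_v=-20\varepsilon$ everywhere. In scenario $d\in\{1,\dots,n\}$, change this value to $+20\varepsilon$ at depth $d$.

For $j=1,\dots,k$, obtain $U^j,Z^j,A^j$ from $A^{j-1}$ by (3), with parameters $q,\overline R_j,s_j$. Take $\gamma=1/2$ for $j<k$ and $\gamma=1$ for $j=k$. Put $Q^0=0$ and $Q^j=Q^{j-1}+Z^j$. Because $Q^j-A^j=Q^{j-1}-U^j$,
$$Q^k_v-A^k_v=-A^0_v+\sum_{j=1}^k\big(A^{j-1}_v-U^j_v\big).\tag{5}$$

Let $\Omega_j$ be the event that all normal variables in the first $j$ layers have absolute value at most $H$. A union bound gives
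$$P(\Omega_k^c)\le4kK^ne^{-H^2/2}\le\varepsilon^{40}.$$
On $\Omega_j$, both $|Z^j_v|$ and $|A^j_v|$ are at most $n(s_jH+3\overline R_j)+3\overline R_j\le r_j$. Hence on $\Omega_k$ every summand in (5) is nonnegative, and $|Q^k_v|\le c_0$.

**The option.** Attach $K$ final edges to each node $v$ of depth $n$. At the end of each, place an independent payoff in $\{0,1\}$ with mean $(1+\chi(Q^k_v))/2$. At each node $v$ of depth $1,\dots,n$, the payoff is $1/2+A^k_v$, clipped to $[0,1]$.

The state starts at the root and chooses outgoing edges uniformly. An ordinary edge takes $g=\lfloor N/(2n)\rfloor$ periods to cross, and a final edge takes $N-ng\ge N/2$ periods. The edge is chosen in its first period. The payoff is zero at the root and inside edges.

The layers and the terminal payoffs are drawn once and then frozen. Each outcome is therefore an ordinary finite-state problem. The input policy holds until maturity.

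**Its price.** Let $F_v$ be the European value at $v$. Given the variables at a node and its ancestors, the increments of $Q^k$ to its children are independent. Each is the sum of a centered normal variable of variance at most one and a centered variable bounded by one. The terminal payoffs are also conditionally independent and bounded.

At any node, the average over its $K$ edges thus differs from its conditional mean by more than $\varepsilon/(n+1)$ with probability at most $4\exp(-cK\varepsilon^2/n^2)$. There are at most $2K^n$ nodes. So with probability at least $0.995$, the event $\Omega_k$ holds and
$$|F_v-1/2-Q^k_v|\le\varepsilon\quad\text{for every }v.\tag{6}$$

In scenario $0$, (5) and (6) show that the payoff never exceeds the European value. The input is then exact, and $V_0\le1/2+\varepsilon$.

Call a node *clean* if the first case of (1) occurs there in all $k$ layers. Nodes are clean independently, with probability $(1-q)^k\ge1/2$. In scenario $d\ge1$, at least a third of the nodes at depth $d$ are clean, except with probability $e^{-K/18}$. By (5) and (6), their payoffs are at least $F_v+19\varepsilon$. Exercising at these nodes gives
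$$V_0\ge1/2-\varepsilon+19\varepsilon/3>1/2+2\varepsilon.$$

Now take a bounding procedure that uses at most $B$ transitions, and say that it *accepts* if $\overline V\le1/2+2\varepsilon$. It accepts with probability at least $0.79$ in scenario $0$, and at most $0.11$ in every other scenario. We may assume $B\le nN/\varepsilon^2$.

**Removing the top layer.** An *algorithm of level $j$* is one that probes $A^j$ and $Q^j$. We charge it $2^{-j}$ per unit of precision on $A^j$ and $\kappa_j$ per unit on $Q^j$, where
$$\sqrt{\kappa_j}=\sum_{i=0}^j2^{-i/2},\qquad\kappa_j\le12.$$

The procedure reads at most $B/g\le4n^2/\varepsilon^2$ node payoffs. In the top layer, (3) gives
$$A^k_v=Z^k_{v^-}+s_k\xi^k_v-b_k,\qquad Z^k_v=A^k_v-U^k_v.$$
The parent of $v$ has already been visited. So reading $A^k_v$ amounts to a probe of $U^k_{v^-}$ with precision $s_k^{-2}$. No probe is needed if the parent is the root.

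The procedure also reads at most $2B/N$ terminal payoffs. Since $Q^k_v=A^k_v-U^k_v+Q^{k-1}_v$, rules (R4) and (R2) produce each of them from probes of $U^k_v$ and $Q^{k-1}_v$ of bounded expected precision.

Now apply Lemma 1 with $t_1=0$ at each node. We obtain an algorithm $\mathcal A_{k-1}$ of level $k-1$ that simulates the procedure on $\Omega_{k-1}$. In every scenario, its expected charge on that event is at most
$$p=C\Big(\frac{2^{-k}H^4n^2}{\varepsilon^2}+\frac BN\Big)\le C\Big(\frac1{\varepsilon^2\log^2(1/\varepsilon)}+\frac BN\Big).\tag{7}$$

**Removing the other layers.** Given $\mathcal A_j$ with $j\ge1$, construct $\mathcal A_{j-1}$ in three moves.

1. Halt $\mathcal A_j$ before its charge exceeds $\varepsilon^{-20}$.
2. Split each probe of $Q^j=Z^j+Q^{j-1}$ by (R2), with $\lambda=2^{-j/2}/\sqrt{\kappa_j}$. If probes of $Z^j$ are charged at rate $2^{-j}$, the total charge is unchanged, because $2^{-j}/\lambda+\kappa_{j-1}/(1-\lambda)=\kappa_j$.
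3. Apply Lemma 2, conditionally on the first $j-1$ layers. On $\Omega_{j-1}$ the simulation is exact. The expected precision is at least halved and its rate doubles, so the expected charge does not increase.

Let $p_j=E[\text{charge of }\mathcal A_j;\,\Omega_j]$. The halted algorithm is charged at most $\varepsilon^{-20}$ outside $\Omega_j$. Hence $p_{j-1}\le p_j+\varepsilon^{20}$, and every $p_j$ is at most $p+1\le\varepsilon^{-3}$. By Markov's inequality,
$$\big|P(\mathcal A_{j-1}\text{ accepts},\,\Omega_{j-1})-P(\mathcal A_j\text{ accepts},\,\Omega_j)\big|\le\varepsilon^{40}+\varepsilon^{17}.$$
The construction does not depend on the scenario, and $\Omega_0$ is certain. So $\mathcal A_0$ probes $A^0$ with expected total precision at most $p+1$. Its acceptance probabilities in scenario $0$ and in any scenario $d\ge1$ differ by at least $0.6$.

**The last step.** In scenario $0$, some depth $d$ receives expected precision at most $(p+1)/n$. By the chain rule, the relative entropy of the observations in scenario $0$ with respect to those in scenario $d$ is at most $\frac12(40\varepsilon)^2(p+1)/n$. Pinsker's inequality gives
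$$0.6\le20\varepsilon\sqrt{(p+1)/n}.$$
Together with (7) and the smallness of $\varepsilon$, this yields $B/N\ge cn/\varepsilon^2$. □

## 4. Implementation

The procedures below are the nested simulations of Haugh and Kogan (2004) and Andersen and Broadie (2004), organized as tests. We use a few accurate outer paths and many rough ones. The schedule is a standard device going back to Levin (1987), and it resembles that of Belomestny et al. (2013).

### 4.1. Two Diagnostics

Let $W_t\in[0,1]$ be the input price function, or the value of following the input policy from date $t$. Put $\mu_t=E_tW_{t+1}-W_t$ and $\Gamma_t=\sum_{u<t}\mu_u$. Define
$$G_1=\max_t(h_t-W_t)^+,\qquad G_2=\min\{1,\max_t\Gamma_t\}.$$
We use the following truncated form of the dual bound:
$$V_0\le W_0+EG_1+3EG_2.\tag{8}$$
To prove it, let $\sigma$ be the first date with $\Gamma_t\ge1$, or $\infty$ if there is none. For any stopping time $\tau$,
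$$h_\tau\le W_{\tau\wedge\sigma}+G_1+1_{\{\sigma<\infty\}}.$$
Since $W-\Gamma$ is a martingale, $EW_{\tau\wedge\sigma}=W_0+E\Gamma_{\tau\wedge\sigma}$. Finally, $\Gamma_{\tau\wedge\sigma}\le2G_2$ and $1_{\{\sigma<\infty\}}\le G_2$.

### 4.2. Testing One Path

An *inner sample* is one transition if the input is a price function. It is a path run to the next exercise date if the input is a policy.

**Lemma 3 (Path Tests).** *Let $G$ be $G_1$ or $G_2$, let $0<\eta\le1$, and let $0<\delta<1/4$. There is a test of one outer path that rejects with conditional probability at least $1/2$ when $G\ge\eta$. If the input is exact, it rejects with probability at most $\delta$. It uses $O(N\eta^{-2}\log^2(1/\delta))$ inner samples.*

*Proof.* For a price function, $G_1=0$. For a policy, $h_t-W_t$ vanishes at exercise dates, and at continuation dates an inner sample estimates it without bias.

We use median elimination (Even-Dar et al. 2006). Given $m$ laws on $[-1,1]$, it finds one whose mean is within $\eta/4$ of the largest, with probability at least $1-\delta$, from $O(m\eta^{-2}\log(1/\delta))$ samples. Apply it to the continuation dates. Then estimate the selected mean to within $\eta/4$ with probability $1-\delta$, and reject if the estimate is at least $\eta/2$. This treats $G_1$.

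For $G_2$, we sample a variable $\Delta\in[-1,1]$ with conditional mean $\mu_t$. For a price function, take $\Delta=W_{t+1}-W_t$. For a policy, take $\Delta=0$ at continuation dates. At exercise dates take $\Delta=h_{t'}-h_t$, where $t'$ is the next exercise date.

Put $x=\lceil\log_2(2/\delta)\rceil$, $\lambda=\eta/(14x)$ and $M=\lceil\lambda^{-2}\rceil$. Draw $M$ samples at each date before $N$ and form
$$S_t=\frac1M\sum_{u<t}\sum_{i=1}^M\big(\Delta_{u,i}+\lambda\Delta_{u,i}^2\big).$$
Reject if $\max_tS_t\ge\eta/2$.

For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$. Given the outer path, it follows that $E\exp(\lambda M(\Gamma_t-S_t))\le1$. If $\Gamma_t\ge\eta$, then $S_t>\eta-\lambda$ with probability at least $1-1/e$, and the test rejects.

Now suppose that the input is exact, so that $\mu_t\le0$. Let $v_t=E_t\Delta^2$. The identity
$$(w'-w)^2=(1-w')^2-(1-w)^2+2(1-w)(w'-w)$$
gives $E_t\sum_{u\ge t}v_u\le1$. Here we telescope over all dates for a price function, and over successive exercise dates for a policy. Applying Markov's inequality at the dates when the running sum first exceeds $0,2,4,\dots$ gives $P(\sum_uv_u>2x)\le2^{-x}$.

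Also $e^{z+z^2}\le1+z+3z^2$ for $|z|\le1/2$. Given the outer path, $\exp(\lambda M(S_t-3\lambda\sum_{u<t}v_u))$ is therefore a supermartingale. By its maximal inequality, $\max_tS_t<7\lambda x=\eta/2$ except with probability $e^{-x}+2^{-x}\le\delta$. □

### 4.3. Computing the Upper and Lower Bounds

Put $\alpha=\varepsilon/24$. For each $i\ge1$ with $\eta_i=2^{i-2}\alpha\le1$, test both diagnostics on $n_i=2^{i+5}i^2$ independent outer paths, with $\delta_i=1/(200i^2n_i)$. An exact input is rejected with probability less than $0.02$.

For either diagnostic,
$$EG\le\alpha/2+\sum_i2\eta_iP(G\ge\eta_i).$$
If $EG\ge\alpha$, then $P(G\ge\eta_i)\ge1/(2^{i+1}i^2)$ for some $i$. A test then rejects with probability at least $1-e^{-8}$.

Next, use $O(\varepsilon^{-2})$ paths to estimate the value of the policy to within $\varepsilon/4$, with probability $0.99$. For a price function, the policy is to exercise when $h_t=\widetilde V_t$. Call the estimate $\widehat V$. Put $\widehat W=\widetilde V_0$ for a price function and $\widehat W=\widehat V$ for a policy. Return $[0,1]$ if any test rejects, and otherwise return
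$$[\widehat V-\varepsilon/4,\ \widehat W+\varepsilon/2].$$
Validity follows from (8). For an exact input, the width is at most $\varepsilon$ with probability at least $0.97$.

The number of inner samples is at most
$$CN\sum_in_i\eta_i^{-2}i^2\le CN\varepsilon^{-2}\sum_i2^{-i}i^4\le CN\varepsilon^{-2}.$$
The outer paths also use $O(N\varepsilon^{-2})$ transitions. This proves the upper bound in Theorem 1, and the bound $CN^2\varepsilon^{-2}$ in Theorem 2.

### 4.4. Thinning the Exercise Dates

It remains to prove $\mathcal C_{\rm policy}\le CN\varepsilon^{-4}$. Let $\bar h_t$ be $h_t$ rounded down to a multiple of $\alpha$, and put $m=\lceil1/\alpha\rceil$. From each date $t$ of an outer path, run $m$ independent continuations. Stop each one when $\bar h$ is again at least $\bar h_t$, or at maturity. *Mark* $t$ if some continuation never regains that level. Date $N$ is always marked.

Let $\pi_t$ be the conditional probability that one continuation never regains the level. Along a path, the dates whose level is never regained have distinct levels. So $\sum_tE\pi_t\le1+1/\alpha$, and the expected number of marks is $O(\alpha^{-2})$. The waiting intervals that start at any one level are disjoint, so marking a path has expected cost $O(N\alpha^{-2})$.

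By backward induction, the conditional probability that no marked date $u\ge t$ has $\bar h_u\ge\bar h_t$ is at most
$$(1-\pi_t)^m(\pi_t+1/m)\le1/m.$$
Any stopping time can thus be postponed to a marked date at an expected loss of at most $2\alpha$. Given the state, marks are independent of the future path, so $W-\Gamma$ remains a martingale. Hence (8) holds with an extra $2\alpha$ when $G_1$ is maximized over marked dates only. Since $6\alpha=\varepsilon/4$, the interval of §4.3 remains valid.

The tests of $G_1$ now involve only marked dates, and their expected cost is $O(N\alpha^{-4})$. Marking all $O(\alpha^{-1}\log^2(1/\alpha))$ outer paths fits within the same bound. The tests of $G_2$ have expected cost $O(N\alpha^{-2})$, because the intervals between successive exercise dates are disjoint.

Finally, halt and return $[0,1]$ on reaching 100 times the bound on the expected cost. This preserves validity and loses at most $0.01$ in tightness. The proof of Theorem 2 is complete.

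## 5. Conclusions

At high accuracy, the linear cost of bounds from price functions and the quadratic cost of bounds from policies are both optimal in the worst case. Given an optimal policy, a tight lower bound costs $O(N/\varepsilon^2)$. Confirming that no policy is better costs a factor of order $N$ more.

Three limitations should be kept in view. First, when $N$ exceeds $\exp(c\sqrt{\log(1/\varepsilon)})$, our bounds for policies do not match, and we have not determined the true order. Second, the hard options are nearly indifferent between exercise and continuation at many dates, so particular contracts may be much easier. Third, we count the cost of using an input and not the cost of constructing it, and our upper bounds guarantee tightness only for exact inputs.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

We simulate $Y_t=Ut+\omega_t$ as far as the algorithm requires. Conditionally on the algorithm's other randomness, $\tau$ is a stopping time of $Y$. Put
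$$D_t=\max\Big\{\sqrt t,\ \max_{u\le t}|Y_u|\Big\},\qquad\theta(w)=\inf\{t:D_t\ge w\}\le w^2.$$
The simulator first draws $R$, and sets $\rho=c_2qR$ for a small constant $c_2$. We take $c_1=c_0c_2$, so that $|a|\le c_0\rho$.

**The likelihood.** At a bounded stopping time with endpoint $(t,y)$, the density of the path given $R$, relative to Wiener measure, is
$$\ell(a)=(1-q)e(a)+\sum_{i=1}^3p_i(a)e(-iR),\qquad e(u)=\exp(uy-u^2t/2).$$
This is an entire function of $a$, and $\ell(0)\ge1/2$. Let $Ie$ be the quadratic interpolant of $e$ at $-R,-2R,-3R$. Then
$$\ell(a)-\ell(0)=(1-q)\big[(e-Ie)(a)-(e-Ie)(0)\big].$$

Suppose that $\max(|y|,\sqrt t)\le w\le1/R$. Then $|e|\le C$ on the complex disc of radius $4/w$. So on $|u|\le3R$, the function $e$ differs from its quadratic Taylor polynomial by at most $C(Rw)^3$. The same bound holds for $e-Ie$, because interpolation reproduces quadratics. Cauchy's estimate for the derivative now gives
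$$|\ell(a)/\ell(0)-1|\le Cc_2q(Rw)^3\qquad\text{for complex }|a|\le\rho.\tag{A1}$$

**The simulator.** We generate the path in stages that end at $\theta(w)$, for successive powers of two $w\le1/R$. The first $w$ is the largest power of two that exceeds neither $1/R$ nor the square root of the first probe's precision. A stage is generated only when it is needed. In particular, stage $w$ is generated only if $D_\tau\ge w/2$.

Given $R$ and the past, the density of a stage relative to its law at $a=0$ is
$$\frac{\ell_{\rm end}(a)/\ell_{\rm end}(0)}{\ell_{\rm start}(a)/\ell_{\rm start}(0)}.$$
By (A1) and Lemma 4 of Appendix B, the stage can be sampled exactly with expected precision at most
$$C\rho^{-2}q(Rw)^3\le CRw^3/q.\tag{A2}$$

If the path is needed beyond $\theta(1/R)$, we sample from the posterior distribution which case of (1) occurred. For complex $|a|\le\rho$, the posterior weight of the first case is $1+O(c_2q)$ times its value at $a=0$. The other weights are $1+O(c_2)$ times their values at $a=0$, and those values sum to at most $Cq$. Lemma 4 therefore gives the bound (A2) again, with $w=1/R$.

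After this step, the drift of $Y$ is either known or equal to $a$. In the second event we continue with direct probes of $a$. The whole simulation is exact.

**Cost of the stages.** Put $\varphi(w)=w^2\min(1,\overline Rw)$, so that $4\varphi(w)\le\varphi(2w)\le8\varphi(w)$. The Burkholder–Davis–Gundy inequality for moderate functions (Revuz and Yor 1999, §IV.4) gives
$$E\varphi\Big(\max_{t\le\sigma}|\omega_t|\Big)\le CE\varphi(\sqrt\sigma)\tag{A3}$$
for every stopping time $\sigma$. Its constant depends only on the doubling constant $8$.

Let $P^\circ$ be the law conditional on the first case of (1). Under $P^\circ$ the drift is $a$, whatever $R$ is, and $P^\circ\le2P$. Up to time $\theta(1/R)$, the law given $R$ has density $\ell(a)/e(a)\le C$ relative to $P^\circ$. The event $\{D_\tau\ge w/2\}$ is decided by time $\theta(w/2)$. Hence for $w\le1/R$,
$$P(D_\tau\ge w/2\mid R)\le CP^\circ(D_\tau\ge w/2).$$

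For fixed $w$, the admissible values of $R$ sum to at most $2\min(\overline R,1/w)$. Average (A2) over the $L$ values of $R$. The expected precision spent on the stages and on the posterior draw is then at most
$$\frac C{qL}\sum_{w\le1/\underline R}\varphi(w)P^\circ(D_\tau\ge w/2)\le\frac C{qL}E^\circ\varphi\big(D_{\tau\wedge\underline R^{-2}}\big)\le\frac C{qL}E\varphi(\sqrt\tau).\tag{A4}$$
The sum is over powers of two. The last step uses (A3), together with $|a|t\le\sqrt t$ for $t\le\underline R^{-2}$.

Choose $C_1$ so large that the last factor $C/(qL)$ is at most $0.1$. Then (A4) is at most
$$0.1\,E[\tau;\ \tau>t_1]+0.1\,\overline R\sqrt{t_1}\,E\tau.$$

**Cost of the direct probes.** These use precision at most $\tau$, and they occur only if $\overline RD_\tau\ge1$. In that event $\tau\le\varphi(D_\tau)$. Their expected precision is thus at most
$$E[\tau;\ \tau>t_1]+E\varphi(D_{\tau\wedge t_1}).$$
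For $t\le t_1$ we have $|U|t\le3\sqrt t$. Applying (A3) conditionally on $U$ bounds the second term by $CE\varphi(\sqrt{\tau\wedge t_1})\le C\overline R\sqrt{t_1}\,E\tau$. Adding the two costs gives (2). □

### A.2. Proof of Lemma 2

We first fix the numbers $U_v$ and simulate the algorithm from probes of them. By (4), every request at $v$ is a probe of $m_v\pm U_v/2$. Call the first $s^{-2}$ units of precision requested at $v$ *early* and the rest *late*, splitting a probe if necessary. Put $\lambda=1-1/(10n)$, so that $\lambda^{-n}\le10/9$.

We answer an early request of precision $t$ by (R1) and (R2). This uses precision $t/\lambda$ on $m_v$ and precision $t/(4(1-\lambda))=2.5nt$ on $U_v$. At the first late request we reveal $m_v$. A late request of precision $t$ then uses precision $t/4$ on $U_v$.

By (R3), all this information about $m_v$ can be obtained from requests for $Z_{v^-}$. We pass these requests to the parent, unless the parent is the root, where $Z=0$.

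To see that the simulation is exact, make the replacements one depth at a time, starting at depth $n$. Once the deeper nodes have been replaced, $\xi_v$ enters only through the requests at $v$. Rule (R3) then applies conditionally on the variables at smaller depths.

Let $x_v\le s^{-2}$ and $y_v$ be the early and late precision at $v$, including requests from its children. The node passes at most $x_v/\lambda$ to its parent. This is also true when $m_v$ is revealed, because then $x_v=s^{-2}$.

Let $\bar x_d$ and $\bar y_d$ be the sums of $x_v$ and $y_v$ at depth $d$, and let $T_d$ be the algorithm's own precision there. With $\bar x_{n+1}=0$,
$$\bar x_d+\bar y_d\le T_d+\bar x_{d+1}/\lambda.$$
Multiply by $\lambda^{-d}$ and sum from any depth to $n$. The terms in $\bar x$ telescope, giving
$$\max_d\bar x_d\le\tfrac{10}9T,\qquad\sum_vy_v\le\tfrac{10}9T.$$

The precision used on $U_v$ is $\tau_v=2.5nx_v+y_v/4$. Put $t_1=25n/s^2$, which is at most $\overline R^{-2}$. If $\tau_v>t_1$, then $2.5nx_v\le\tau_v/10$, so $\tau_v\le\frac{10}9\cdot\frac{y_v}4$. Consequently,
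$$\sum_v\tau_v1_{\{\tau_v>t_1\}}\le0.31\,T,\qquad\sum_v\tau_v\le4n^2T.$$

Now apply Lemma 1 to the independent disguises, one node at a time. Each replacement preserves the law of everything else in the computation. The expected total precision on the numbers $A_v$ is at most
$$\big(0.35+Cn^{5/2}\overline R/s\big)ET,$$
and this is at most $ET/2$ when $C_2$ is large. □

### A.3. Proof of the Lower Bound $cN\varepsilon^{-2}$

Let $X$ be a walk with steps $\pm1$, started at $0$ and absorbed at $\pm J$, where $J=\lceil2\sqrt N\rceil$. Put $h_t=1/2+X_t/(2J)$. The input is either $\widetilde V=h$ or the policy of holding until maturity. If the walk is symmetric, both inputs are exact and $V_0=1/2$.

Suppose instead that the steps have mean $\beta=24\varepsilon/\sqrt N$. Absorption requires the martingale part of $X$ to reach $1.5\sqrt N$ in absolute value. By Kolmogorov's inequality, this has probability at most $4/9$. Hence
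$$V_0\ge Eh_N\ge\frac12+\frac{5\beta N}{18J}>\frac12+2\varepsilon.$$

The event $\{\overline V\le1/2+\varepsilon\}$ therefore has probability at least $0.8$ in the first problem and at most $0.1$ in the second. Each transition contributes relative entropy at most $-\frac12\log(1-\beta^2)\le\beta^2$. By Pinsker's inequality, at least $0.98/\beta^2\ge N/(600\varepsilon^2)$ transitions are needed. □

## Appendix B. Exact Sampling from Probes

We first prove (R4). Choose a smooth, odd, $2\pi$-periodic function $\psi$ with $\psi(z)=z$ on $[-1,1]$. Write $\psi(z)=\sum_{i\ge1}\psi_i\sin(iz)$, and put $\Psi=\sum_i|\psi_i|$ and $c_0=1/(2\sqrt e\,\Psi)$.

Draw $i$ with probability $|\psi_i|/\Psi$, and let $z$ be a probe of $a/c_0$ with precision $i^2$. Output a sign with conditional mean $\operatorname{sgn}(\psi_i)\sin(iz)$. Its mean is
$$\chi(a)=e^{-1/2}\psi(a/c_0)/\Psi,$$
which equals $2a$ for $|a|\le c_0$. The expected precision is finite because $\sum_ii^2|\psi_i|<\infty$.

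**Lemma 4 (Sampling an Analytic Family).** *For real $|a|\le c_0\rho$, let $P_a$ be a probability law with density $1+f(a,y)$ relative to $P_0$, where $f(0,y)=0$. Suppose that each $f(\cdot,y)$ extends analytically to the complex disc $|a|\le\rho$, and that its modulus there is at most $\Phi(y)\le1$. Then $P_a$ can be sampled exactly from probes of $a$, with expected total precision at most $C\rho^{-2}\int\Phi\,dP_0$.*

*Proof.* By (R4), a sign with mean $x=2a/\rho$ costs expected precision at most $C\rho^{-2}$. Expand $f(a,y)=\sum_{i\ge1}f_i(y)x^i$. Cauchy's estimate gives $|f_i|\le2^{-i}\Phi$. Since each $P_a$ has mass one, $\int f_i\,dP_0=0$. Now write
$$P_a=\Big(1-\sum_i|f_i|\Big)P_0+\sum_i\Big[(1+x^i)f_i^++(1-x^i)f_i^-\Big]P_0.$$
All terms are nonnegative measures. The $i$th term of the second sum has mass $w_i=\int|f_i|\,dP_0$, which does not depend on $a$.

Select a term according to its mass. The first term needs no probes. For the $i$th term, multiply $i$ independent signs to get a sign with mean $x^i$. Then sample from $2f_i^+P_0/w_i$ or $2f_i^-P_0/w_i$, according to that sign. The expected number of signs is $\sum_iiw_i\le2\int\Phi\,dP_0$. □
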